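# The Real-World Cost of Refusal in Permissive Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

DeJong and Bennett (1995) showed that a permissive planner limited to one schema can tractably either adopt an adequate bias or refuse, with a probabilistic guarantee that no adequate bias exists. Here we ask how far the guarantee of refusal extends when a library may be any subset of a finite set of schemata. We count real-world executions, treat the inspection of problems as free, and assume that a failed plan is worse than no plan. The answer depends on the graph recording which schemata can apply to a common problem. We prove, for every graph of bounded degree, upper and lower bounds that are both linear in the size of the pieces into which the graph can be fragmented, at polynomially related tolerances. The lower bound needs only two applicable schemata per problem. We also prove, with no degree restriction, that refusal on a family of graphs has cost polynomial in the inverse tolerance and in the skew of the problem distribution exactly when the family has strongly sublinear separators. The main tool embeds a hard system of parity checks in any bounded-degree small-set expander, using paths whose length does not depend on the size of the graph.

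## 1 Introduction

A permissive planner ends its search in one of two ways: it adopts a bias, or it refuses further problems. DeJong and Bennett prove that for a single schema both outcomes have a cost independent of the size of the bias space. They note that this extends to any fixed number of schemata. Without such a limit adoption cannot stay cheap, since a planner with $n$ unrelated schemata may have to try a constant fraction of them. Refusal is different. Trying a few unrelated schemata at random reveals how good the best library is, without revealing which library it is.

Schemata are seldom unrelated, however. We determine how much overlap among them cheap refusal can tolerate. Theorems 1 and 2 give lower and upper bounds for each individual overlap pattern of bounded degree. Theorem 3 characterizes tractable refusal for arbitrary families of patterns, when skew is counted as a parameter.

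### 1.1 Libraries and Real-World Adequacy

A *domain* has a finite set of $n$ schemata and a distribution $D$ over problems. For a problem $x$, let $\mathrm{App}(x)$ be the set of schemata that ISolve $x$, that is, solve it according to the planner's internal model. The world determines which of them also ESolve $x$, that is, succeed when executed. Under DeJong and Bennett's assumptions on explanation-based learning (EBL), $|\mathrm{App}(x)|\le 1/p_{\min}$.

A *library* $K$ is any set of schemata. If $K\cap\mathrm{App}(x)$ is empty, the planner offers no plan and scores $\beta$. Otherwise a fixed retrieval rule, depending only on $x$ and $K\cap\mathrm{App}(x)$, picks a member of that set. The planner scores $\alpha$ if this schema ESolves $x$ and $\gamma$ if it does not. The *adequacy* of $K$ is its expected score. A score minus $\beta$ is called a *gain*.

Throughout we fix $\gamma<\beta\le 0<\alpha$, a threshold $T_a\in(\beta,\alpha)$, and $0<\delta\le 1/4$. We write $W=\alpha-\gamma$ and consider tolerances $0<\varepsilon\le W$.

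A procedure knows the internal model, meaning the schemata, the map $\mathrm{App}$, and the retrieval rule. It may draw problems from $D$ without charge. It pays for each *execution*, which runs one schema's plan on one problem and reports success or failure.

### 1.2 Schema Overlap

The *overlap graph* of a domain joins two schemata if some problem is ISolved by both. A domain *lies on* a graph $G$ if its overlap graph is a subgraph of $G$. All graphs are finite. The *skew* of a domain is
$$n\cdot\max_s \Pr[s\in\mathrm{App}(x)].$$
When all schemata apply equally often, the skew is at most $1/p_{\min}$.

**Definition.** The *fragmentation number* $w_G(\eta)$ is the least $w$ for which there is a random vertex set $X$ such that

- each vertex belongs to $X$ with probability at most $\eta$, and
- every component of $G-X$ always has at most $w$ vertices.

This is Dvořák's (2016) fractional fragility, measured by component size.

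For a vertex set $S$, let $\partial S$ be the set of vertices outside $S$ with a neighbor in $S$. A nonempty graph is an *$(\eta,h)$-expander* if $|\partial S|\ge\eta|S|$ whenever $|S|\le h$. The graph may be far larger than $h$, and nothing is assumed about its large sets.

## 2 Expansion Makes Refusal Expensive

We use DeJong and Bennett's standard of correctness.

**Definition.** A procedure performs *restricted permissive planning* if it always halts, either adopting a library or refusing, and with probability at least $1-\delta$ both of the following hold:

- if some library has adequacy at least $T_a+\varepsilon$, it adopts a library;
- any library it adopts has adequacy at least $T_a-\varepsilon$.

A domain is *hopeless* if every library has adequacy below $T_a-\varepsilon$.

**Definition.** The *refusal cost* $R(G,\varepsilon)$ is the least $r$ for which some procedure performs restricted permissive planning on all domains lying on $G$ and, on each hopeless one, refuses within $r$ executions with probability at least $1-\delta$. The cost $R(G,\varepsilon,b)$ is defined in the same way for domains of skew at most $b$.

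Clearly $R(G,\varepsilon,b)\le R(G,\varepsilon)$.

Given $\Delta\ge3$ and $0<\eta\le1$, put $g=\eta^2/(64\Delta^4)$. Let $L=2\ell+1$ be the least odd integer satisfying
$$L\ge10^7\Delta\qquad\text{and}\qquad(1-g)^\ell\le L^{-61}.\tag{1}$$
Then $L=O(\Delta^4\eta^{-2}\log(\Delta/\eta))$. We have not tried to optimize constants or exponents.

**Theorem 1.** There is a constant $c_0>0$, depending only on $\alpha,\beta,\gamma,T_a$, with the following property. Let $G$ have maximum degree at most $\Delta$, and let $\varepsilon\le c_0/L$. Then:

(a) $R(G,\varepsilon,L^{13})\ge\lfloor w_G(\eta)/(2\Delta)^L\rfloor$.

(b) If some subgraph of $G$ is an $(\eta,h)$-expander, then $R(G,\varepsilon,L^{13})\ge\lfloor h/L^{62}\rfloor$.

Both bounds hold for every retrieval rule and with $p_{\min}=1/2$. They hold even if the procedure knows $D$ and chooses the problems on which it executes.

Neither the tolerance nor the divisors depend on the size of $G$. The proof uses three lemmas. The first finds a weighted expander in $G$, the second lays out parity checks in that expander, and the third turns the layout into a planning domain.

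### 2.1 Weighted Expanders

Call vertex weights $\pi$ *$\kappa$-smooth* if $\pi(u)\le\kappa\pi(v)$ for all adjacent $u,v$.

**Lemma 1.** Suppose $G$ has maximum degree at most $\Delta$ and $w_G(\eta)>h\ge1$. Then some nonempty subgraph of $G$ has positive $2\Delta$-smooth weights $\pi$ such that, within that subgraph,
$$\pi(\partial S)\ge\tfrac{\eta}{2}\,\pi(S)\qquad\text{whenever }|S|\le h.\tag{2}$$

**Proof.** By the minimax theorem there is a probability vector $p$ on the vertices such that $p(X)>\eta$ for every $X$ whose removal leaves components of at most $h$ vertices. Put
$$\pi(v)=\sum_u p(u)\,(2\Delta)^{-\mathrm{dist}(u,v)}.$$
These weights are $2\Delta$-smooth and dominate $p$. Their total is at most $\sum_{k\ge0}\Delta^k(2\Delta)^{-k}=2$.

Now *peel* the graph. While the remaining graph has a nonempty set $S$ with $|S|\le h$ and $\pi(\partial S)\le\frac\eta2\pi(S)$, add $\partial S$ to $X$ and remove $S\cup\partial S$. If nothing remained, all components of $G-X$ would have at most $h$ vertices, while $p(X)\le\pi(X)\le\eta$. This is impossible, so a nonempty subgraph remains, and it satisfies (2). A vertex of weight zero has only neighbors of weight zero, so it cannot remain. QED

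### 2.2 Parity Layouts

**Definition.** An *$r$-layout* in $G$ consists of two disjoint nonempty sets of vertices, the *variables* and the *checks*. Each check is *linked* to four distinct variables. Each variable or check has a *territory*, a vertex set containing it, and the territories are pairwise disjoint. We require:

1. There are at least $3\cdot10^4$ times as many checks as variables, and no variable has more than $L^{12}$ links.
2. Each link $(c,v)$ has a path in $G$ from $c$ to $v$ with at most $L$ edges. The path runs inside the territory of $c$, crosses one edge called its *bridge*, and then runs inside the territory of $v$.
3. Any set of at most $r$ checks has linearly independent variable-incidence vectors over $GF(2)$.

**Lemma 2.** Let $H$ be a nonempty graph of maximum degree at most $\Delta$. Suppose it has positive $\kappa$-smooth weights satisfying (2), where $1\le\kappa\le2\Delta$. If $q=h/(\kappa^\ell L^{61})$ is at least 1, then $H$ contains a $(q/3)$-layout.

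Informally, we choose a sparse random set of vertices and join them by random walks. Expansion makes the walks disperse exponentially fast in $L$, whereas the opportunities for two walks to meet grow only polynomially in $L$. Heavy vertices would attract too many walks, so we use only walks whose ends are about as heavy as anything they visit.

**Proof.**

*Step 1: the walk.* Give each edge $uv$ the conductance $C_{uv}=\min(\pi(u),\pi(v))/(2\Delta)$. Let $P$ be the Markov chain that moves from $u$ to a neighbor $v$ with probability $C_{uv}/\pi(u)$ and otherwise stays put. It is reversible with respect to $\pi$. It stays put with probability at least $1/2$, so its spectrum lies in $[0,1]$. Inner products and norms below are weighted by $\pi$. Write
$$\mathcal E(f)=\langle f,(I-P)f\rangle=\sum_{uv}C_{uv}(f(u)-f(v))^2 .$$

By (2) and smoothness, the edges leaving a set $S$ with $|S|\le h$ have total conductance at least $\eta\,\pi(S)/(8\Delta^2)=\sqrt g\,\pi(S)$. Let $f\ge0$ be supported on at most $h$ vertices. Integrating over the level sets of $f^2$ and applying Cauchy–Schwarz gives
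$$\sqrt g\,\|f\|^2\le\sum_{uv}C_{uv}|f(u)^2-f(v)^2|\le\mathcal E(f)^{1/2}\|f\|,$$
where the last step uses $\sum_vC_{uv}\le\pi(u)/2$. Hence for such $f$,
$$\mathcal E(f)\ge g\|f\|^2.\tag{3}$$

*Step 2: choosing a level.* The *level* of $v$ is $\lceil\log_{2\Delta}\pi(v)\rceil$. It changes by at most one in a step. A trajectory $\omega=(\omega_0,\dots,\omega_{2\ell})$ has *mass*
$$\mu(\omega)=\pi(\omega_0)\prod_{i<2\ell} P(\omega_i,\omega_{i+1}).$$
Call $\omega$ an *arch* if its two ends have the same level and none of its vertices has a higher level.

Let $p$ be the probability that a stationary walk of $\ell$ steps ends at the highest level it visits. In a stationary walk of $2\ell$ steps, some time attains the highest level. Either that time is at least $\ell$ and is highest among itself and the preceding $\ell$ times, or it is less than $\ell$ and is highest among itself and the following $\ell$ times. By stationarity and reversibility, each of these $L$ events has probability $p$. Thus $p\ge1/L$.

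Let $a(v,j)$ be the probability that $\ell$ steps from $v$ end at level $j$ without ever exceeding it. For each $v$, at most $\ell+1$ values of $j$ contribute. Splitting arches at their midpoints and using Cauchy–Schwarz twice, their total mass is
$$\sum_v\pi(v)\sum_ja(v,j)^2\ \ge\ \frac{\pi(H)\,p^2}{\ell+1}\ \ge\ \frac{\pi(H)}{L^3}.$$
So there is a nonempty level $Z$ such that the arches with ends in $Z$ have mass at least $\pi(Z)/L^3$. From now on we consider only these arches. Rescale $\pi$ so that $1/(2\Delta)<\pi\le1$ on $Z$. Every vertex of an arch then has weight at most 1. By stationarity,
$$\mu\{\omega:\omega_i=v\}\le1\qquad\text{for all }i,v.\tag{4}$$

*Step 3: dispersal.* Let $S\subseteq Z$ with $1\le|S|\le q$, and put $f_t=P^t1_S$ for $t\le\ell$. On the support of $f_t$ all weights are at least $\kappa^{-\ell}/(2\Delta)$. Also $\sum_v\pi(v)f_t(v)=\pi(S)\le|S|$. Hence $f_t$ exceeds
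$$\theta=2\Delta\kappa^\ell|S|/h\le2\Delta L^{-61}$$
on at most $h$ vertices. Apply (3) to $(f_t-\theta)_+$. Since $(f_t-\theta)_+^2\ge f_t^2-2\theta f_t$,
$$\mathcal E(f_t)\ge\mathcal E((f_t-\theta)_+)\ge g\,(\|f_t\|^2-2\theta|S|).$$
The spectrum of $P$ lies in $[0,1]$, so $\|f_{t+1}\|^2\le\|f_t\|^2-\mathcal E(f_t)$. Iterating and using (1),
$$\|f_\ell\|^2\le\big((1-g)^\ell+2\theta\big)|S|\le L^{-60}|S|.$$

This has two consequences. First, since $\langle1_S,P^{2\ell}1_S\rangle=\|f_\ell\|^2$,
$$\mu\{\omega:\text{both ends lie in }S\}\le L^{-60}|S|\qquad(|S|\le q).\tag{5}$$
Second, for $u\in Z$, $\pi(v)\le 1$ and $i\ge\ell$, we have $\langle1_v,P^i1_u\rangle\le\|P^\ell1_u\|$. Therefore
$$\mu\{\omega:\omega_0=u,\ \omega_i=v\}\le L^{-30}\qquad(i\ge\ell).\tag{6}$$
By reversibility, (6) also holds with time counted from the other end.

Discard the arches whose two ends coincide. By (5) for single vertices, the remaining mass is at least $|Z|/(2\Delta L^3)-L^{-60}|Z|\ge|Z|/(3\Delta L^3)$.

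*Step 4: sampling wires.* Put each vertex of $Z$ into a set $U$ with probability $L^{-7}$. Mark each arch $\omega$ with probability $L^{11}\mu(\omega)$, which is at most 1 by (6). All choices are independent. A *wire* is a marked arch with both ends in $U$. We regard wires as the edges of a multigraph on $U$. Their expected number $m_0$ satisfies
$$m_0\ge\frac{|Z|}{3\Delta L^6}=\frac{L}{3\Delta}\,\mathbb E|U|.\tag{7}$$

A wire has two halves, $\omega_0,\dots,\omega_\ell$ and $\omega_\ell,\dots,\omega_{2\ell}$. They are *owned* by $\omega_0$ and $\omega_{2\ell}$ respectively. Given that $\omega$ is a wire, another arch $\omega'$ is a wire with probability at most $L^{11}\mu(\omega')$. If the two share no end, the probability is $L^{-3}\mu(\omega')$. We now bound three kinds of defect.

**Clashes.** Two wires *clash* if they have the same pair of ends, or if a half of one meets a differently owned half of the other.

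By (4), the arches meeting a given $\omega$ have mass at most $L^2$. So the expected number of clashing pairs with no common end is at most $m_0L^{-3}L^2=m_0/L$.

Suppose instead that a clashing pair shares an end $u$. Then the two wires can be named $\omega,\omega'$ so that the half of $\omega'$ not owned by $u$ meets $\omega$. Given $\omega$, there are two choices for $u$, two for the end of $\omega'$ at $u$, and at most $L^2$ for the vertex and time of the meeting. By (6), the expected number of such pairs is at most $m_0L^{11}\cdot4L^2\cdot L^{-30}\le m_0/L$.

**Crowded wires.** A wire is *crowded* if it shares an end with at least $L^{12}$ others. By (4), the arches sharing an end with a given wire have mass at most 4. Markov's inequality bounds the expected number of crowded wires by $4m_0/L$.

**Knots.** A *knot* is a set of exactly $\lceil4s/3\rceil$ wires forming a connected multigraph on $s$ vertices, where $2\le s\le q$. It consists of a spanning tree and $j\ge s/3$ further wires.

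There are at most $4^s$ rooted plane trees on $s$ vertices, and by (4) the arches ending at any one vertex have mass at most 2. So the expected number of $s$-vertex trees of marked arches is at most $|Z|\,4^s(2L^{11})^s$. Given the tree, (5) bounds the expected number of choices for the further wires by
$$\frac{(L^{-49}s)^j}{j!}\le(3eL^{-49})^{s/3}.$$
Since $8(3e)^{1/3}L^{11-49/3}\le L^{-5}$, the expected number of knots is at most
$$|Z|\sum_{s\ge2}L^{-5s}\le2|Z|L^{-10}\le m_0/L.$$

Delete every crowded wire, one wire from each clashing pair, and one wire from each knot. In expectation at least $m_0(1-7/L)\ge m_0/2$ wires survive. By (1) and (7) this exceeds $10^6\,\mathbb E|U|$. Fix an outcome in which more than $10^6|U|$ wires survive.

The survivors form a simple graph of maximum degree at most $L^{12}$. Each of its connected subgraphs on $s\le q$ vertices has fewer than $4s/3$ edges. Repeatedly deleting vertices of degree below $10^6$ leaves a nonempty subgraph of minimum degree at least $10^6$.

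*Step 5: variables and checks.* In this subgraph make each vertex a variable independently with probability $10^{-5}$. Make any other vertex a check if at least four of its neighbors are variables. By Chebyshev's inequality, each vertex is a check with probability at least $(1-10^{-5})(1-10/49)>0.3$. So some outcome has more than $3\cdot10^4$ times as many checks as variables. Keep exactly four wires from each check to variables. These are the links. Discard all other wires and any unlinked variables. Requirement 1 holds.

Consider a minimal linearly dependent set of $s$ checks. Each variable it touches is touched at least twice, so it touches at most $2s$ variables. By minimality its links form a connected graph. That graph has $4s$ edges and at most $3s$ vertices, so $3s>q$. This is requirement 3.

The territory of a variable is the union of the halves it owns. For a check $c$, follow each of its four wires from $c$, stopping just before the first vertex that lies on the variable's half of that wire. The territory of $c$ is the union of these four initial segments. Each segment lies in a half owned by $c$. Each contains $c$, for otherwise the variable's half would meet a half owned by $c$ on another wire, which is a clash.

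Differently owned pieces of one wire are disjoint by construction. Differently owned pieces of different wires are disjoint because there are no clashes. So the territories are disjoint. To obtain the path of a link, follow the initial segment, take one more step, continue along the variable's half to the variable, and erase loops. This is requirement 2. QED

### 2.3 Hiding an Adequate Library

Put
$$\tau=\frac{T_a-\beta}{\alpha-\beta},\qquad\lambda=\min(\tau,1-\tau),\qquad\nu=\min(\alpha-\beta,\ \beta-\gamma),\qquad c_0=\frac{\lambda\nu}{256}.$$

**Lemma 3.** If $G$ contains an $r$-layout and $\varepsilon\le c_0/L$, then $R(G,\varepsilon,L^{13})>r$.

The comparison of random and planted parities below follows Bogdanov, Obata and Trevisan (2002).

**Proof.** Let $k$ be the number of variables, and let $m$ be half the number of checks, rounded down. Then $m\ge10^4k\ge4\cdot10^4$. Call $m$ of the checks *active* and another $m$ of them *spares*. Each link $(c,v)$ of an active check receives a hidden sign $J_{cv}=\pm1$.

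*An objective.* A *term* is a link of an active check together with an edge of its path. The number $t$ of terms satisfies $4m\le t\le4mL$. The sign of a term is $J_{cv}$ if its edge is the bridge, and $-1$ otherwise. A vertex set $K$ *cuts* an edge if it contains exactly one end. Let $F(K)$ be the sum of the signs of the terms whose edges $K$ cuts.

The path of $(c,v)$ contributes at most $J_{cv}\cdot1[K\text{ separates }c\text{ from }v]$. Equality holds if no edge other than the bridge is cut. Otherwise the other edges lose at least 1, and the bridge can regain at most 1. Thus $F$ is maximized by a union of territories. Write $z_v=\pm1$ for the side of variable $v$, and give each check its better side. Then
$$\max_KF(K)=\max_{z\in\{\pm1\}^k}\sum_{c\text{ active}}Y_c(z),\qquad Y_c(z)=\frac12\sum_vJ_{cv}+\frac12\Big|\sum_vJ_{cv}z_v\Big|.\tag{8}$$

*Two laws for the signs.* Under the *random* law the signs are independent and uniform. For fixed $z$ the $Y_c(z)$ are then independent, lie in $[-2,4]$, and have mean $3/4$. Hoeffding's inequality and a union bound give
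$$\Pr[\max F\ge13m/16]\le2^ke^{-m/4608}<0.01.\tag{9}$$

Under the *planted* law we first choose $z$ uniformly. Independently for each active check, we then choose its four signs uniformly subject to $\prod_vJ_{cv}z_v=-1$. This forces $|\sum_vJ_{cv}z_v|=2$, so $\max F\ge m+\frac12\sum_{c,v}J_{cv}$. Given $z$, the $4m$ signs are pairwise independent with mean zero. Chebyshev's inequality gives
$$\Pr[\max F<15m/16]\le256/m<0.01.\tag{10}$$

For any set of at most $r$ active checks, requirement 3 makes the products $\prod_vz_v$ independent and uniform. Hence the signs of those checks have the same joint distribution under both laws.

*The domain.* The schemata are the spares and the endpoints of the terms' edges. No spare is such an endpoint, because territories are disjoint.

For each term, with edge $uv$ and sign $J$, create three *cells* of problems. Their applicable sets are $\{u,v\}$, $\{u\}$ and $\{v\}$, and their probabilities are $\lambda/(2t)$, $\lambda/(4t)$ and $\lambda/(4t)$. Each cell contains three problems:

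- one on which every applicable schema succeeds, with conditional probability $(\beta-\gamma-\nu)/W$;
- one on which every applicable schema fails, with conditional probability $(\alpha-\beta-\nu)/W$;
- a *switch*, with conditional probability $2\nu/W$.

On the switch of the first cell, both schemata succeed if $J=1$ and both fail if $J=-1$. On the other two switches the rule is reversed. Outcomes never depend on which applicable schema is used, so the retrieval rule is irrelevant.

If a library offers plans in a cell, its mean gain there is $\nu$ when the switch succeeds and $-\nu$ when it fails. Put $\sigma=\lambda\nu/(4t)$. The three cells of a term together contribute the gain
$$\sigma J\,\big(2\cdot1[u\in K\text{ or }v\in K]-1[u\in K]-1[v\in K]\big)=\sigma J\cdot1[K\text{ cuts }uv].$$

Give each spare one problem to which it alone applies and on which it succeeds. These problems share equally the probability $\tau-7m\sigma/(8(\alpha-\beta))$, which lies in $[0,\tau]$. Since $\tau+\lambda\le1$, the remaining probability can be given to a problem with no applicable schema. A best library contains all spares, and its adequacy is
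$$T_a+\sigma\,(\max F-7m/8).\tag{11}$$

The domain lies on $G$ and has at most $2t+m\le3t$ schemata. A vertex occurs in at most $2L^{12}$ terms, and a spare applies with probability at most $1/m\le4L/t$. So the skew is at most $6L^{12}\le L^{13}$.

The domain also has a direct STRIPS realization. Give each schema one operator, with a private precondition and the common goal as its effect. The initial state of $x$ lists the preconditions of $\mathrm{App}(x)$, together with inert atoms naming $x$. Generalizing a uniformly chosen one-step solution is honest EBL with $p_{\min}=1/2$, and all schema use is conformable.

*Indistinguishability.* We have $\sigma m/16\ge c_0/L\ge\varepsilon$. By (9) and (11), under the random law the domain is hopeless with probability above $0.99$. By (10) and (11), under the planted law some library has adequacy at least $T_a+\varepsilon$ with probability above $0.99$.

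Suppose the refusal cost were at most $r$. Then some correct procedure would refuse within $r$ executions with probability at least $0.99\cdot0.75$ under the random law, and at most $0.26$ under the planted law.

However, neither $D$ nor the internal model depends on the signs, and each execution depends on the signs of at most one check. Fix the procedure's random choices and the stream of problems. Each transcript of at most $r$ executions is then an event concerning at most $r$ fixed checks. It has the same probability under both laws. Summing over the transcripts that end in refusal gives a contradiction. QED

**Proof of Theorem 1.** In each part we may assume that the claimed bound is at least 1.

For (b), apply Lemma 2 to the expander with unit weights and $\kappa=1$. Lemma 3 then gives a cost above $h/(3L^{61})\ge h/L^{62}$.

For (a), apply Lemma 1 with $h=w_G(\eta)-1\ge w_G(\eta)/2$, and then Lemma 2 with $\kappa=2\Delta$. Since $L\ge 3\cdot10^7$, we have $6L^{61}\le(2\Delta)^{\ell+1}$. Therefore $q/3\ge w_G(\eta)/(2\Delta)^L$, and Lemma 3 applies. QED

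## 3 Fragmentation Makes Refusal Cheap

We now show that the linear dependence in Theorem 1 is the right one. We then identify the families on which refusal has polynomial cost.

### 3.1 Screening a Domain

**Theorem 2.** Suppose $|\mathrm{App}(x)|\le d$ for all $x$. Suppose also that a random set $X$ of schemata can be generated, without executions, so that

- deleting $X$ from the overlap graph leaves components of at most $w$ vertices, and
- for an independent problem $x$, $\Pr[\mathrm{App}(x)\cap X\ne\emptyset]\le\varepsilon/(4W)$.

Then restricted permissive planning can be performed so that a hopeless domain is refused, with probability at least $1-\delta$, within $O(w\,d^2(W/\varepsilon)^4\log(1/\delta))$ executions. In particular, if the largest clique of $G$ has $d$ vertices,
$$R(G,\varepsilon)=O\big(d^2(W/\varepsilon)^4\log(1/\delta)\big)\cdot w_G\!\left(\frac{\varepsilon}{4dW}\right).\tag{12}$$

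**Proof.** Say that a problem $x$ *belongs* to a component $C$ if $\emptyset\ne\mathrm{App}(x)\subseteq C$. We use the following algorithm.

```
Algorithm SCREEN(ε, δ, Ta)
  Set M = ⌈2 (W/ε)² ln(8/δ)⌉,  N = ⌈32 (w+1) (dW/ε)²⌉
  FOR i = 1 TO M
    Generate X and draw a problem x
    IF x belongs to no component THEN Set V_i = 0
    ELSE
      Let C be the component to which x belongs
      Draw fresh problems until N of them belong to C
      FOR each of these N problems x'
        Execute a uniformly chosen schema s in App(x')
        FOR each library K ⊆ C
          IF K retrieves s on x' THEN record |App(x')|·(score − β)
          ELSE record 0
      Set V_i = the largest average record of any K, clipped to [0,W]
  IF β + (V_1 + ... + V_M)/M < Ta THEN refuse
  Measure the adequacy of every library with error below ε,
    with overall failure probability at most δ/2
  IF some measurement is at least Ta THEN adopt that library
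  ELSE refuse
```

Informally, each pass through the loop finds how well a library could do on one randomly chosen fragment. The expensive final measurements are made only when the fragments look promising.

First fix $X$. Let $\mathrm{OPT}$ be the largest expected gain of any library. For a component $C$, let $p_C$ be the probability that a problem belongs to $C$. Let $v_C\in[0,W]$ be the largest expected gain of a library conditional on that event.

Each set $\mathrm{App}(x)$ is a clique. So if it is nonempty and misses $X$, then $x$ belongs to exactly one component $C$, and the gain of $K$ on $x$ depends only on $K\cap C$. The components can therefore be optimized separately:
$$\Big|\mathrm{OPT}-\sum_Cp_Cv_C\Big|\le W\Pr_x[\mathrm{App}(x)\cap X\ne\emptyset].$$
Averaged over $X$, the right side is at most $\varepsilon/4$.

Within a component, each record for $K$ is an unbiased estimate of the conditional gain of $K$ and lies in $[-dW,dW]$. There are at most $2^w$ libraries. By the maximal form of Hoeffding's inequality, the expected largest error among their averages is at most
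$$dW\sqrt{2\ln(2^{w+1})/N}\le\varepsilon/4.$$
Hence $|\mathbb EV_i-\mathrm{OPT}|\le\varepsilon/2$. The $V_i$ are independent and lie in $[0,W]$. By Hoeffding's inequality, their average differs from $\mathrm{OPT}$ by less than $\varepsilon$, except with probability $\delta/4$.

One pass draws at most $1+\sum_{C:\,p_C>0}p_C\,(N/p_C)\le1+nN$ problems in expectation. To make the algorithm always halt, let it refuse if the loop draws more than $4M(1+nN)/\delta$ problems. This happens with probability at most $\delta/4$.

Outside the three failure events, whose total probability is at most $\delta$, the algorithm behaves correctly. A hopeless domain is refused right after the loop, with at most $MN$ executions. A library of adequacy at least $T_a+\varepsilon$ causes both tests to pass. Any adopted library has adequacy above $T_a-\varepsilon$.

For (12), take $X$ from the definition of $w_G$ and use a union bound over $\mathrm{App}(x)$. QED

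A graph of maximum degree $\Delta$ has $d\le\Delta+1$. So Theorem 1(a) and (12) place its refusal cost between two linear functions of its fragmentation number, at polynomially related tolerances and with coefficients independent of its size. In particular, a bounded-degree family has bounded refusal cost at every tolerance if and only if its fragmentation numbers are bounded for every $\eta$.

### 3.2 Tractable Families

DeJong and Bennett ask for polynomial dependence on the parameters, and not merely independence from the size of the bias space. We adopt this standard for executions, adding skew as a parameter.

**Definition.** Refusal is *tractable* on a family $\mathcal G$ if there are constants $C,k$ such that $R(G,\varepsilon,b)\le C(b/\varepsilon)^k$ for all $G\in\mathcal G$, $b\ge1$ and $0<\varepsilon\le W$.

**Definition.** A family $\mathcal G$ has *strongly sublinear separators* if there are $C,a>0$ such that every $s$-vertex subgraph of a member has a set of at most $Cs^{1-a}$ vertices whose removal leaves components of at most $2s/3$ vertices.

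**Theorem 3.** Refusal is tractable on a family of graphs if and only if the family has strongly sublinear separators. No bound on degrees is assumed.

We use two published facts. A graph of treewidth $t\ge2$ has a subgraph of maximum degree at most 3 and treewidth $\Omega(t/\mathrm{polylog}\,t)$ (Chekuri and Chuzhoy 2015). An $s$-vertex graph of treewidth $t$ has a set of at most $t+1$ vertices whose removal leaves components of at most $s/2$ vertices (Robertson and Seymour 1986).

**Proof.** Suppose the separators exist, and consider a domain with $n$ schemata and skew at most $b$. As in Lipton and Tarjan (1980), repeatedly split every component of the overlap graph that has more than $w$ vertices. When a component of size $s$ is split, charge $Cs^{-a}$ to each of its vertices. The sizes of the successive components containing a vertex fall geometrically, so its total charge is $O(w^{-a})$. The set $X$ of removed vertices therefore has size $O(nw^{-a})$.

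Each schema applies with probability at most $b/n$. So $\mathrm{App}(x)$ meets $X$ with probability $O(bw^{-a})$, which is at most $\varepsilon/(4W)$ for some $w=O((b/\varepsilon)^{1/a})$. Cliques have bounded size, since separating an $s$-clique requires at least $s/3$ vertices. Theorem 2 gives
$$R(G,\varepsilon,b)=O\big((b/\varepsilon)^{1/a}\,\varepsilon^{-4}\log(1/\delta)\big).$$

Conversely, suppose refusal is tractable. Let $H$ be any subgraph, of maximum degree at most 3, of a member $G$. Every domain lying on $H$ also lies on $G$. If $H$ contains an $(\eta,h)$-expander, then Theorem 1(b) with $\Delta=3$ and $\varepsilon=c_0/L$ gives
$$\lfloor h/L^{62}\rfloor\le C\,(L^{14}/c_0)^k .$$
Here $L=O(\eta^{-3})$. So there are constants $C_1\ge 1$ and $k_1\ge2$ such that, for every $0<\eta\le1$, no such $H$ contains an $(\eta,\,C_1\eta^{-k_1})$-expander.

We may therefore peel $H$ completely, as in Lemma 1, using sets with $|S|\le C_1\eta^{-k_1}$ and $|\partial S|<\eta|S|$. If $H$ has $s$ vertices, this deletes at most $\eta s$ of them and leaves components of at most $C_1\eta^{-k_1}$ vertices. For $s\ge2C_1$ choose $\eta=(2C_1/s)^{1/k_1}$. We obtain a separator of size $O(s^{1-1/k_1})$ that leaves components of at most $s/2$ vertices. Recursing on the components and summing a geometric series shows that $H$ has treewidth $O(s^{1-1/k_1})$.

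Now take any $s$-vertex subgraph of a member, with treewidth $t\ge 2$. By the first cited fact, $t/\mathrm{polylog}\,t=O(s^{1-1/k_1})$. Since $t\le s$, it follows that $t=O(s^{1-1/(2k_1)})$. The second fact supplies the required separator. QED

### 3.3 Three Examples

*Planar graphs* have separators of size $O(\sqrt s)$, so refusal on them is tractable.

*Expanders* lie at the other extreme. Suppose an $n$-vertex graph of bounded degree is an $(\eta,n/2)$-expander for a fixed $\eta$. At every sufficiently small fixed tolerance, Theorem 1(b) and Theorem 2 with $X=\emptyset$ give refusal cost $\Theta(n)$.

*Butterflies* show that independence from the size of the bias space does not imply tractability. The $k$-th butterfly has vertices $(i,z)$ with $0\le i\le k$ and $z\in\{0,1\}^k$. It joins $(i-1,z)$ to $(i,z')$ when $z$ and $z'$ agree outside coordinate $i$. Its maximum degree is at most 4.

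Delete the layers $i$ in a random residue class modulo $j=\lceil1/\eta\rceil$. The remaining components have at most $j2^j$ vertices. By (12), every butterfly has refusal cost $2^{O(1/\varepsilon)}$.

For a lower bound, let $|S|\le2^{k/2-1}$. From each vertex of $S$ follow a uniformly random monotone path to the farther end layer, breaking a tie in a fixed direction. Its endpoint is uniform on at least $2^{k/2}$ vertices, so the path meets $\partial S$ with probability at least $1/2$. A given vertex is visited in expectation by at most one path from each of the $k+1$ layers. Thus $|\partial S|\ge|S|/(2k+2)$. Theorem 1(b) applies with $L=O(k^2\log k)$. As $\varepsilon\to0$, the largest refusal cost among butterflies is therefore at least
$$2^{\Omega\left(1/\sqrt{\varepsilon\log(1/\varepsilon)}\right)}.$$

## 4 Conclusions

Estimating the value of the best hypothesis can be cheaper than finding it, as has been shown in active testing (Blum and Hu 2018) and for contextual bandits (Kong, Valiant and Brunskill 2020). Our upper bound adapts a familiar method: cut a graph into small pieces and sample the pieces (Hassidim et al. 2009; Newman and Sohler 2013). Romero, Wrochna and Živný (2021) relate fractional fragility to approximation schemes and to hyperfiniteness. Elek (2021) connects these notions to Yu's Property A. The duality and peeling in Lemma 1 come from this line of work.

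Our main contribution is the converse. The linear query lower bounds of Bogdanov, Obata and Trevisan (2002), and the classifications by constraint type of Yoshida (2011) and Fei (2025), construct their own hard graphs. Here the graph is prescribed and known, as in the constraint-graph model of Halevy et al. (2007). Theorem 1 gives a bound for every graph of bounded degree, and Theorem 2 shows that its linear dependence on the fragmentation number cannot be improved.

The closest precursor of Lemma 2 that we know is Kun's (2013) finite version of the Gaboriau–Lyons theorem. It samples short walks to build a graph of large girth, but allows the walks to overlap. We need disjoint territories, and sparsity on all sets up to size proportional to $h$. Minor embeddings in expanders (Chuzhoy and Nimavat 2019; Krivelevich and Nenadov 2021) provide disjointness. However, they assume that large sets expand, and their paths lengthen as the graph grows, which would force our tolerance toward zero. The truncation in Step 3 is the standard spectral-profile argument (Goel, Montenegro and Tetali 2006). The use of degree-3 subgraphs to study sublinear separators follows Esperet and Raymond (2018).

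The results have limits. The upper bounds count executions only, and the number of problems inspected does grow with the number of schemata. The lower bounds use $\gamma<\beta$ and do not cover the boundary case $\gamma=\beta$. There is a roughly quadratic gap between the tolerances in Theorems 1 and 2. Finally, we have not characterized polynomial refusal cost under unbounded skew. There, strongly sublinear separators are necessary and polynomial fragmentation numbers are sufficient, but binary trees fall between the two conditions.

A positive $p_{\min}$ is enough to make single schema permissive planning tractable. For unrestricted libraries, even $p_{\min}=1/2$ does not make refusal cheap. Its cost is governed by the way the schemata overlap, which the planner can read from its internal model before it executes any plan.
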